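\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dimF}{\mathtt{dim}_{F}}
\newcommand{\dimI}{\mathtt{dim}_{I}}
\newcommand{\bias}{\mathtt{bias}}

\title{Fixed Design Analysis of Continual Learning by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit $\ell_2$-regularized continual learning on two fixed design linear regression tasks, whose expected forgetting and intransigence were determined by Li, Wu and Braverman (2023). We give a short, self-contained proof of their theorem. Along each eigendirection, the algorithm outputs a weighted mean of two independent numbers: the least squares coefficients that the two tasks would produce separately. The theorem then follows from the variance of a regression slope and the variance of a weighted mean. One scalar calculation covers the regularized and unregularized algorithms, with no rank condition on the data. With a different weight, it also gives the risk of joint learning.
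\end{abstract}

\section{Introduction}

A \emph{continual learning} (CL) agent meets its tasks one at a time and cannot keep their data. Fitting a new task may therefore undo what was learned before, which is called \emph{catastrophic forgetting} \citep{mccloskey}. A common remedy is to penalize movement away from the previous model \citep{kirkpatrick}. Its price is \emph{intransigence}, a reduced ability to learn the new task \citep{chaudhry}.

\citet{li2023} made this trade-off exact for two linear regression tasks and an $\ell_2$-penalty. Their proof follows the error through the algorithm. It computes the $d\times d$ second moment matrix of the first error, propagates that matrix and the new noise through the regularized update, and then simplifies one trace expression for forgetting and another for intransigence.

\paragraph{Contributions.}
This note reaches the same theorem by looking at an estimator that the agent never forms: least squares on the second task \emph{alone}. It is independent of the first model, and the output of the algorithm is an average of the two.
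\begin{enumerate}[leftmargin=*]
\item We prove the main theorem of \citet{li2023} in full, with no second moment matrices or trace manipulations. The label noise is computed only once, for an unregularized regression on a single feature. Forgetting and intransigence are both read from one scalar identity.
\item The unregularized algorithm is the case where every weight is $0$ or $1$. It needs no limiting argument, even when the covariance matrices are singular.
\item Joint learning averages the same two estimators with other weights. Its risk, which has a separate matrix proof in \citet{li2023}, follows from the same identity.
\end{enumerate}
The risk formulas are due to \citet{li2023}, and the averaging view of penalized least squares is classical. Our contribution is the proof, which is given completely in Appendix~\ref{app:main}. Section~\ref{sec:related} compares it with the later recursion of \citet{zhao}.

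\section{Preliminaries}

\paragraph{Two linear regression tasks.}
Task $k\in\{1,2\}$ has a feature matrix $X_k\in\mathbb{R}^{n\times d}$ and a label vector $y_k\in\mathbb{R}^n$. Its covariance matrix and its risk at a fixed parameter $w$ are
\[
H_k:=\tfrac1n X_k^\top X_k,\qquad \Rc_k(w):=\tfrac1n\,\E\|y_k-X_kw\|_2^2 .
\]
The joint risk is $\Rc:=\Rc_1+\Rc_2$. Throughout, inverses are Moore--Penrose inverses; for scalars this means $0^{-1}=0$. The \emph{single-task fits} are the minimum-norm least squares solutions
\begin{equation}\label{eq:ols}
u^{(k)}:=\tfrac1n H_k^{-1}X_k^\top y_k,
\qquad\text{which satisfy the normal equations}\qquad
H_ku^{(k)}=\tfrac1nX_k^\top y_k .
\end{equation}

\paragraph{Ordinary continual learning.}
\emph{Ordinary continual learning} (OCL) fits the first task and then adds the least squares fit to the residual on the second:
\begin{equation}\label{eq:ocl}
w^{(1)}=u^{(1)},\qquad w^{(2)}=w^{(1)}+\tfrac1nH_2^{-1}X_2^\top\big(y_2-X_2w^{(1)}\big).
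\end{equation}

\paragraph{$\ell_2$-Regularized continual learning.}
For $\mu>0$, \emph{$\ell_2$-regularized continual learning} ($\ell_2$-RCL) computes
\begin{equation}\label{eq:rcl}
w^{(1)}=u^{(1)},\qquad w^{(2)}=\argmin_w\ \tfrac1n\|y_2-X_2w\|_2^2+\mu\|w-w^{(1)}\|_2^2 .
\end{equation}
By the case $\mu=0$ we always mean OCL.

\paragraph{A forgetting-intransigence decomposition.}
As in \citet{li2023}, forgetting and intransigence are measured by
\[
\Fc:=\Rc_1(w^{(2)})-\Rc_1(w^{(1)}),\qquad
\Ic:=\Rc_2(w^{(2)})-\min\Rc_2+\Rc_1(w^{(1)})-\min\Rc_1 .
\]
Their sum is $\Rc(w^{(2)})-\min\Rc_1-\min\Rc_2$.

\section{Main Results}

\subsection{Assumptions}

We keep the four hypotheses of \citet{li2023} and add none.

\begin{assumption}[Fixed design]\label{as:first}
The matrices $X_1,X_2$ are deterministic, and the $2n$ labels are independent.
\end{assumption}

\begin{assumption}[Shared optimal parameter]
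Some $w^*\in\mathbb{R}^d$ minimizes both $\Rc_1$ and $\Rc_2$.
\end{assumption}

\begin{assumption}[Well-specified noise]\label{as:noise}
We have $\E y_k=X_kw^*$ for $k=1,2$, and every label has variance $\sigma^2>0$.
\end{assumption}

\begin{assumption}[Commutable data covariance matrices]\label{as:last}
$H_1H_2=H_2H_1$.
\end{assumption}

\paragraph{Notations.}
Being symmetric and commuting, $H_1$ and $H_2$ have a common orthonormal eigenbasis $v_1,\dots,v_d$, with $H_kv_i=\lambda_i^{(k)}v_i$. Coordinates refer to this basis, so $w_i:=v_i^\top w$. Let $\K:=\{i:\lambda_i^{(1)}>0\}$, $I_\K:=\sum_{i\in\K}v_iv_i^\top$ and $I_{\K^c}:=I-I_\K$.

\subsection{Risk Bounds for Joint Learning}

The benchmark for CL is \emph{joint learning} (JL), that is, minimum-norm least squares on the pooled data:
\[
w^{\mathtt{joint}}:=\tfrac1n(H_1+H_2)^{-1}\big(X_1^\top y_1+X_2^\top y_2\big).
\]

\begin{proposition}[Risk of JL; \citealp{li2023}]\label{prop:jl}
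Under Assumptions \ref{as:first}--\ref{as:last},
\[
\E\,\Rc(w^{\mathtt{joint}})-\min\Rc=\frac{\sigma^2}{n}\rank(H_1+H_2).
\]
\end{proposition}

This proposition serves only for comparison and is not used to prove the main theorem.

\subsection{Risk Bounds for Continual Learning}

\begin{theorem}[Risk of $\ell_2$-RCL and OCL; \citealp{li2023}]\label{thm:main}
Under Assumptions \ref{as:first}--\ref{as:last}, for every $\mu\ge0$,
\[
\E\,\Rc(w^{(2)})-\min\Rc=\E\Fc+\E\Ic,\qquad
\E\Fc=\frac{\sigma^2}{n}\,\dimF,\qquad
\E\Ic=\bias+\frac{\sigma^2}{n}\,\dimI,
\]
where
\begin{align*}
\dimF&:=\tr\big\{I_\K(H_1-H_2-2\mu I)\,H_2(H_2+\mu I)^{-2}\big\},\\
\dimI&:=\tr\big\{(\mu^2H_1^{-1}+H_2)\,H_2(H_2+\mu I)^{-2}\big\}+\rank H_1,\\
\bias&:=\mu^2\,(w^*)^\top I_{\K^c}\,H_2(H_2+\mu I)^{-2}\,w^* .
\end{align*}
For OCL ($\mu=0$), these quantities equal
\[
\dimF=\tr\{H_1H_2^{-1}\}-\rank(H_1H_2),\qquad \dimI=\rank H_2+\rank H_1,\qquad \bias=0 .
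\]
\end{theorem}

\paragraph{The effect of averaging.}
Consider a direction with eigenvalues $a=\lambda_i^{(1)}$ and $b=\lambda_i^{(2)}$. All three methods output $(1-\theta)u_i^{(1)}+\theta u_i^{(2)}$ in this direction. They use $\theta=0$ if $b=0$, and otherwise
\[
\theta=1\ \ \text{(OCL)},\qquad \theta=\frac{b}{b+\mu}\ \ (\ell_2\text{-RCL}),\qquad \theta=\frac{b}{b+a}\ \ \text{(JL)}.
\]
Forgetting arises when weight is put on $u_i^{(2)}$ where it is the noisier fit ($b\ll a$). Intransigence grows when weight is left on $u_i^{(1)}$ where it is the noisier fit ($a\ll b$). The bias comes from directions with $a=0$, in which $u_i^{(1)}=0$. The first risk ignores these directions, which is why forgetting has no bias term.

\subsection{Examples}

\paragraph{Why can tuning $\mu$ fail?}
The weights show that $\ell_2$-RCL is JL with every first-task eigenvalue replaced by the single number $\mu$. In the hard instance of \citet{li2023}, two directions need nearly opposite weights but receive the same one.

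\begin{example}[\citealp{li2023}]\label{ex:hard}
In the setting of Theorem~\ref{thm:main}, let $\sigma^2=1$, $H_1=\diag(1,n^{-2},0,\dots,0)$ and $H_2=\diag(n^{-1},n^{-1},0,\dots,0)$. The expected excess risk of JL is $2/n$, whereas $\E\,\Rc(w^{(2)})-\min\Rc\ge1/2$ for every $\mu\ge0$.
\end{example}

\section{Related Works}\label{sec:related}

\paragraph{Averaging in statistics and in practice.}
It has long been known that quadratic shrinkage produces a matrix-weighted average of the least squares estimator and the shrinkage target \citep{chamberlain}. \citet{chen} combine regressions on two datasets in this way. The coordinatewise treatment of fixed design ridge regression is also standard; see \citet{dhillon}. For neural networks, averaging the parameters of different models is used by \citet{lee} and \citet{matena}. We take both the averaging and the choice of coordinates from this literature.

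\paragraph{Continual learning in theory.}
Apart from \citet{li2023}, the closest work is \citet[Section~4.2]{zhao}. For many tasks with commuting covariances, they give a scalar recursion for the estimation error in each eigendirection. Our identity \eqref{eq:mse} is equivalent to one step of it, so neither that formula nor the use of eigencoordinates for this problem is new here. Their result is stated for a full-rank pooled covariance, and its denominators vanish in the null directions of an unregularized fit. Still, one can reach Theorem~\ref{thm:main} by proving their recursion, treating those directions, applying it to both phases, and converting errors to risks.

The difference lies in how the scalar identity is obtained. Both papers express the new error through the previous error and the raw noise term $X_2^\top(y_2-X_2w^*)/n$. We express the output through two independent estimators of the same kind. One variance formula then serves both tasks, and no separate noise calculation is needed for the regularized step. The saving is substantial relative to the matrix proof and more modest relative to the recursion, which has the advantage of covering many tasks.

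Other recent results concern different models. \citet{li2025} study structural regularization in random design, \citet{karpel} derive high-dimensional limits for features with i.i.d.\ entries, and \citet{levinstein} bound the training loss over long task sequences.

\section{Conclusion}
With commuting covariances, OCL, $\ell_2$-RCL and JL are coordinatewise averages of the same two independent least squares fits. The exact forgetting and intransigence formulas of \citet{li2023} follow from the mean squared error of such an average.

\newpage
\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Expanding the square and using Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:risk}
\Rc_k(w)=\sigma^2+\sum_i\lambda_i^{(k)}(w_i-w_i^*)^2 .
\end{equation}
Hence $\min\Rc_k=\sigma^2$ and $\min\Rc=2\sigma^2$, which proves the first identity. For the others, fix a coordinate $i$ and write $a=\lambda_i^{(1)}$, $b=\lambda_i^{(2)}$ and $s=\sigma^2/n$.

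\medskip\noindent\textbf{The single-task fits.}
Let $\lambda=\lambda_i^{(k)}$. By \eqref{eq:ols}, $u_i^{(k)}=(n\lambda)^{-1}(X_kv_i)^\top y_k$. Here $(X_kv_i)^\top y_k$ has mean $n\lambda w_i^*$ and variance $\sigma^2\|X_kv_i\|_2^2=n\lambda\sigma^2$. So $u_i^{(k)}$ is unbiased with variance $s/\lambda$ if $\lambda>0$, and is zero if $\lambda=0$. In particular,
\[
m:=\E\big(u_i^{(1)}-w_i^*\big)^2=sa^{-1}+\one_{a=0}\,(w_i^*)^2,\qquad am=s\one_{a>0}.
\]

\medskip\noindent\textbf{The output is their average.}
Substitute $\frac1nX_2^\top y_2=H_2u^{(2)}$. The stationarity condition of \eqref{eq:rcl} becomes $H_2(w^{(2)}-u^{(2)})+\mu(w^{(2)}-u^{(1)})=0$, and \eqref{eq:ocl} becomes $w^{(2)}=u^{(1)}+H_2^{-1}H_2(u^{(2)}-u^{(1)})$. In both cases,
\[
w_i^{(2)}=(1-\theta)\,u_i^{(1)}+\theta\,u_i^{(2)},\qquad \theta:=b(b+\mu)^{-1}.
\]
The two fits are independent, and the second is unbiased whenever $\theta\ne0$. The cross term in the squared error therefore has mean zero, and
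\begin{equation}\label{eq:mse}
m':=\E\big(w_i^{(2)}-w_i^*\big)^2=(1-\theta)^2m+\theta^2sb^{-1}.
\end{equation}

\medskip\noindent\textbf{Forgetting and intransigence.}
Put $g:=b(b+\mu)^{-2}$. Then $\theta^2b^{-1}=g$, $1-(1-\theta)^2=(b+2\mu)g$ and $b(1-\theta)^2=\mu^2g$; each of these reads $0=0$ if $b=0$. By \eqref{eq:risk} and \eqref{eq:mse}, the contributions of coordinate $i$ to $\E\Fc$ and $\E\Ic$ are, respectively,
\begin{alignat*}{2}
am'-am&=sag-(b+2\mu)g\,am&&=s\,\one_{a>0}\,(a-b-2\mu)\,g,\\
bm'+am&=\mu^2gm+sbg+am&&=\one_{a=0}\,\mu^2g\,(w_i^*)^2+s\big[(\mu^2a^{-1}+b)\,g+\one_{a>0}\big].
\end{alignat*}
Since $g$ is the eigenvalue of $H_2(H_2+\mu I)^{-2}$ on $v_i$, these sum over $i$ to $s\cdot\dimF$ and $\bias+s\cdot\dimI$. When $\mu=0$ we have $g=b^{-1}$, so the contributions are $s(ab^{-1}-\one_{ab>0})$ and $s(\one_{b>0}+\one_{a>0})$. Their sums are the formulas for OCL.
\end{proof}

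\subsection{Proof of Proposition \ref{prop:jl}}

\begin{proof}
We keep the notation above. A coordinate with $a+b=0$ contributes nothing to the excess risk. Otherwise, the normal equations in \eqref{eq:ols} give $w_i^{\mathtt{joint}}=(au_i^{(1)}+bu_i^{(2)})/(a+b)$. As in \eqref{eq:mse}, this average has mean squared error $(a^2m+sb)/(a+b)^2=s/(a+b)$. By \eqref{eq:risk} it contributes $s$, and there are $\rank(H_1+H_2)$ such coordinates.
\end{proof}

\subsection{Proof of Example \ref{ex:hard}}

\begin{proof}
The value for JL follows from Proposition~\ref{prop:jl}. For $w^{(2)}$, the first two coordinates share the weight $\theta=1/(1+n\mu)$. By \eqref{eq:mse}, the first contributes at least $am'\ge\theta^2sa/b=\theta^2$ to the expected excess risk. The second contributes at least $bm'\ge(1-\theta)^2sb/a=(1-\theta)^2$. Finally, $\theta^2+(1-\theta)^2\ge1/2$.
\end{proof}

\end{document}
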